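# A Quadratic Horizon Threshold for Learning Stable Quotients in Holonomy-Cover Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable quotient of a holonomy-cover decision process is its minimal Markov state, but the existing guarantee for learning it assumes restorable checkpoints and calibrated class prototypes. We determine the cost of removing these assumptions. Let $n$ be the number of hidden layers, $\kappa$ the expected time random play needs to traverse a given visible edge, and $H\ge 8n\kappa$ the episode length. From a fixed initial state, the worst-case number of episodes needed for near-optimal control is $\exp(\Theta(n^2\kappa/H))$, up to polynomial factors. The lower bound holds for every adaptive learner, with three observations, two actions, and noiseless rewards. Least squares on passive logs attains the upper bound. Its analysis rests on a sharp escape inequality for products of random invertible matrices. In particular, uniformly random input separates two inequivalent states of an $n$-state permutation machine with $k\ge2$ letters in at most $kn(n-1)/2$ expected steps, and a dihedral example attains this value exactly.

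## 1 Introduction

Reinforcement learning under partial observability requires a memory state, and the agent usually has to discover that state from experience. This can take exponentially many episodes, because the hidden dynamics can encode a combination lock (Moore 1956; Krishnamurthy, Agarwal, and Langford 2016). Such a lock works by erasing the agent's progress after a wrong action.

Zhang, Chen, Imani, and Lan (2026) introduced a class in which hidden information is never erased. In a *holonomy-cover decision process* (HCDP), the observations form a controlled Markov chain, and each visible transition permutes $n$ hidden layers. They show that the *stable quotient* of the layers is the minimal exact state. They recover it under three assumptions: latent checkpoints can be restored, separated class prototypes are supplied, and every edge–class pair is sampled. Their impossibility theorem for passive logs uses a behavior policy that never plays one of the actions. It leaves open whether diagnostics are needed once every action is tried.

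Other work does not settle this question. Offline guarantees for regular decision processes depend on an assumed distinguishability parameter (Cipollone et al. 2023; Deb et al. 2024). Murjani and Patel (2026) decide whether a policy distinguishes two given models. Permutation automata can be learned efficiently when the learner chooses every input and has no horizon limit (Rivest and Schapire 1993). The statistical-query lower bound of Giapitzakis et al. (2025) concerns a restricted class of algorithms. We bound the amount of data any algorithm needs, as a function of the horizon. Appendix A compares the guarantees and credits the techniques we build on.

The answer changes at a horizon quadratic in $n$. Below it, diffusion can take the place of erasure, and we construct a lock entirely from permutations (Theorem 3.4). No construction does essentially better. To prove this, we represent a pair of layers by a difference vector and bound its occupation measure one dimension at a time (Theorem 4.2). This replaces the $n^2$ states of the pair process by $n-1$ dimensions. For a bounded alphabet, it improves the $O(n^3)$ separation time given by standard hitting-time bounds to the exact quadratic worst case (Theorem 4.3).

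The paper makes three contributions:

- **A lower bound.** Without checkpoints, every learner needs $\exp(\Omega(n^2\kappa/H))$ episodes.
- **An exact extremal example.** Among one-observation HCDPs, a dihedral process is the slowest to separate two classes, both in expectation and at every discount factor.
- **A matching upper bound.** Up to polynomial factors, $\exp(O(n^2\kappa/H))$ passive episodes suffice for control. Under a reward gap, they also recover the reachable stable quotient.

## 2 Preliminaries

This section fixes the model, the parameter that measures visible exploration, and the learning protocol.

**Definition 2.1 (HCDP; Zhang et al. 2026).** An HCDP $\mathsf M$ has finite observation and action sets $\mathcal O,\mathcal A$, layers $[n]$, and a base kernel $P_O(o'\mid o,a)$. Its edge set $E$ consists of the triples $e=(o,a,o')$ with $P_O(o'\mid o,a)>0$. Traversing $e$ changes the hidden layer from $i$ to $\sigma_e(i)$, where $\sigma_e\in S_n$. The mean reward is $R(o,i,a)\in[0,1]$. The observed reward is $Y_t=R(o_t,i_t,a_t)+\xi_t$, where $\xi_t$ is centered and $1$-sub-Gaussian given the past and $a_t$.

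Throughout, every episode starts at the same state $(o_0,i_0)$.

For a path $\omega=e_1\cdots e_k$, put $\sigma_\omega=\sigma_{e_k}\circ\cdots\circ\sigma_{e_1}$. Layers $i,j$ lie in the same *stable class* at $o$ if
$$R(\operatorname{tgt}\omega,\sigma_\omega(i),a)=R(\operatorname{tgt}\omega,\sigma_\omega(j),a)$$
for every action $a$ and every path $\omega$ from $o$, including the empty path. By the distinguishing-witness lemma of Zhang et al., these are the classes of their stable quotient.

For paths from $o_0$, write $r_{\mathsf M}(\omega,a)=R(\operatorname{tgt}\omega,\sigma_\omega(i_0),a)$. For two models on the same edge set, let
$$\|\mathsf M-\mathsf M'\|=\max_{\omega,a}|r_{\mathsf M}(\omega,a)-r_{\mathsf M'}(\omega,a)|,$$
where $\omega$ ranges over paths of all lengths.

**Definition 2.2 (Edge time).** A behavior policy $\mu(a\mid o)$ has *edge time at most $\kappa$* if, from every observation and for every $e\in E$, the expected number of steps up to and including the first traversal of $e$ is at most $\kappa$.

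The edge time depends only on the visible process. It is finite exactly when the support graph is strongly connected and $\mu$ gives every action positive probability.

**Definition 2.3 (Episodic learning).** A learner knows $\mathcal O,\mathcal A,n$, runs $N$ episodes of $H$ steps, and outputs a history-dependent policy. Its actions may depend on everything it has seen. The value of a policy is
$$v(\pi)=\mathbb E^\pi\sum_{t\ge0}w_tR(o_t,i_t,a_t).$$
We allow either the episodic weights $w_t=\mathbf 1\{t<H\}/H$ or the discounted weights $w_t=(1-\gamma)\gamma^t$ with $\gamma=e^{-2/H}$.

All learning results below hold for both objectives.

## 3 Short-horizon learning barrier

This section constructs the hard instances. Lemma 3.2 shows that a policy holding the key reaches the reward quickly. Lemma 3.3 shows that a policy without the key almost never does. Theorem 3.4 turns this gap into a lower bound.

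**Definition 3.1 (Diffusive lock).** Fix $B=180$, integers $K\ge2$ and $D\ge3$, a number $p\in(0,1/3]$, and a key $s\in[B]^{D-1}$.

- *Visible process.* Let $\mathcal O=\mathbb Z_3$ and $\mathcal A=\{0,1\}$. Under either action, the increment $o'-o$ equals $1,-1,0$ with probabilities $p,p,1-2p$.
- *Layers.* A layer is a pair $(x,z)$ of a position $x\in[K]$ and a corridor $z$. There is one corridor $c_0$ of level $0$. For each $g\in[D]$, there are $B$ corridors $(g,1),\dots,(g,B)$ of level $g$. Put $c_g=(g,s_g)$ for $1\le g<D$.
- *Gates.* Gate $g\in[D]$ is the cycle
$$c_{g-1}\to(g,1)\to\cdots\to(g,B)\to c_{g-1}.$$
It is located at position $K$ if $g$ is odd and at position $1$ if $g$ is even. Gates at the same position are disjoint. Let $\Gamma_x$ be the product of the gates at $x$, so $\Gamma_x$ is the identity for $1<x<K$.
- *Transports.* On $[K]$, let $\alpha_1=(1\,2)(3\,4)\cdots$, $\alpha_{-1}=(2\,3)(4\,5)\cdots$, and $\alpha_0=\mathrm{id}$. Set
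$$\sigma_{o,a,o'}(x,z)=\bigl(\alpha_{o'-o}(x),\ \Gamma_x^{\,a}(z)\bigr).$$
- *Rewards.* The initial layer is $(1,c_0)$. The noiseless reward is $1$ at level $D$ and $0$ elsewhere.

Let $T_s$ be the first time the corridor has level $D$.

Each transport is a permutation. Whatever the agent does, the position moves to each neighbor in $[K]$ with probability $p$. The expected time to go from $x$ to $x+1$ is $x/p$. Crossing from one end to the other therefore takes expected time
$$L=\frac{K(K-1)}{2p},$$
and either end is reached from any position in expected time at most $L$. Testing a candidate for $s_g$ requires such a crossing. Thus $K$ layers impose a delay of order $K^2$.

**Lemma 3.2 (Opening with the key).** For every $s$, some policy has $\mathbb E\,T_s\le D(L+BK)$ and receives reward $1$ at every time $t\ge T_s$.

**Lemma 3.3 (Opening without the key).** Let $H\le8(D+1)L$, and let $s$ be uniform. Every policy chosen independently of $s$ satisfies $\mathbb P(T_s<H)\le3\cdot2^{-D}$.

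**Theorem 3.4 (Horizon barrier).** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge21$ and $H\ge n\kappa$. Consider the HCDPs with three observations, two actions, $n$ layers, noiseless binary rewards, and edge time at most $\kappa$ under uniform play. Suppose a learner outputs a $1/4$-optimal policy with probability at least $1/2$ on each of them. Then
$$N\ \ge\ \tfrac1{12}\,2^{\,cn^2\kappa/H}-5 .$$
This holds even if the learner knows the base kernel.

On these instances, even one visit to a rewarded class takes exponentially many episodes. The edge–class coverage assumed by Zhang et al. therefore cannot in general be obtained efficiently from ordinary episodes.

## 4 Passive separation of stable classes

This section bounds how long random play can leave two distinct classes indistinguishable. Theorem 4.2 is a linear-algebraic escape inequality. Theorem 4.3 uses it to find the exact worst case with one observation, and Theorem 4.4 extends it to arbitrary visible dynamics.

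**Definition 4.1 (Monitored linear walk).** Let $X$ be a vector space of dimension at most $d$ over any field. Rounds $\omega_1,\omega_2,\dots$ are drawn i.i.d. from a countable set. A round $\omega$ has a duration $|\omega|\ge1$, an invertible linear map $g_\omega$ of $X$, and a subspace $W_\omega\subseteq X$.

Starting from $v_0\neq0$, put $v_k=g_{\omega_k}v_{k-1}$. Let $J$ be the first $k$ with $v_{k-1}\notin W_{\omega_k}$. The *escape time* is $S=|\omega_1|+\dots+|\omega_J|$, with $S=\infty$ if there is no such $k$. A round *disturbs* a subspace $V$ if $V\not\subseteq W_\omega$ or $g_\omega V\ne V$.

For $\theta\ge0$, write
$$\Psi_d(\theta)=\frac{\cosh(\theta/2)}{\cosh((d+\frac12)\theta)}\ \ge\ e^{-d\theta}.$$

**Theorem 4.2 (Escape inequality).** Fix $\gamma\in(0,1)$. Give each round the weight $q(\omega)=\mathbb P(\omega)\gamma^{|\omega|}$, and let $\beta=\sum_\omega q(\omega)$. Suppose that, for every nonzero subspace, the rounds disturbing it have total weight at least $p>0$. Then
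$$\mathbb E\,\gamma^{S}\ge\Psi_d(\theta),\qquad\text{where}\quad\cosh\theta=1+\frac{1-\beta}{2p}.$$

The bound does not depend on the size of the orbit of $v_0$, which may be infinite. It needs no symmetry or aperiodicity of the walk.

Now run two layers $i,j$ at $o_0$ along the same random visible trajectory. Their *separation time* is
$$T=\min\{t+1:\ R(o_t,i_t,a_t)\ne R(o_t,j_t,a_t)\}.$$

**Theorem 4.3 (Exact worst case with one observation).** Consider an HCDP with one observation, $k\ge2$ actions played uniformly at random, and $n\ge2$ layers. For any two layers in distinct stable classes and every $\gamma\in(0,1)$,
$$\mathbb E\,T\le\frac{kn(n-1)}2,\qquad \mathbb E\,\gamma^T\ge\Psi_{n-1}(\theta),\quad\text{where}\quad\cosh\theta=1+\frac{k(1-\gamma)}{2\gamma}.$$
Both bounds are equalities for a pair of layers in the following process. The layers are $\mathbb Z_n$. Action $a$ applies $i\mapsto1-i$, action $b$ applies $i\mapsto-i$, and every other action applies the identity. The reward is $1$ for action $b$ at layer $0$, and $0$ otherwise.

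Invertibility is essential here. Moore's combination lock has non-injective transitions and exponential separation time.

**Theorem 4.4 (Separation over any base).** Suppose the behavior policy has edge time at most $\kappa$. Any two layers in distinct stable classes at $o_0$ satisfy $\mathbb E\,T\le2\kappa n(n-1)$. For every $H\ge4n\kappa$,
$$\mathbb P(T\le H)\ge\exp\!\left(-4-\frac{32n^2\kappa}{H}\right).$$

## 5 Identifying classes and transports without diagnostics

This section shows that the exponent in Theorem 3.4 has the right order. Lemma 5.1 shows that a modeling error on any path appears in a passive episode with controlled probability. Theorem 5.2 deduces a uniform guarantee for least squares, Corollary 5.3 gives control and quotient recovery, and Corollary 5.4 combines the upper and lower bounds.

Assume throughout that the behavior policy has edge time at most $\kappa$ and that $H\ge8n\kappa$. Put
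$$p_H=\exp\!\left(-4-\frac{128n^2\kappa}{H}\right).$$

**Lemma 5.1 (Passive detection of model error).** Let $\mathsf M,\mathsf M'$ have $n$ layers and the same base kernel, with $\|\mathsf M-\mathsf M'\|\ge\varepsilon$. With probability at least $p_H$, a passive episode contains a step at which their mean rewards differ by at least $\varepsilon/(2n)$.

Given $N$ passive episodes, consider all transport and reward tables with $n$ layers, initial layer $1$, and rewards in $\{0,\frac1{NH},\frac2{NH},\dots,1\}$. Let $\widehat{\mathsf M}$ minimize the total squared error in predicting the observed rewards.

**Theorem 5.2 (Passive identification).** Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=n|E|\ln(2nNH)+\ln(3/\delta)$. If
$$N\ge\frac{160\,n^2\Lambda}{\varepsilon^2p_H},$$
then $\|\widehat{\mathsf M}-\mathsf M\|<\varepsilon$ with probability at least $1-\delta$.

The conclusion covers every feasible history, including histories longer than $H$ and those the behavior policy almost never produces.

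**Corollary 5.3 (Control and quotient recovery).** Suppose also that $N\ge CH^2\varepsilon^{-2}(|\mathcal O|+\ln(2|E|/\delta))$, for a sufficiently large absolute constant $C$. With probability at least $1-2\delta$, both of the following hold.

1. Planning in $\widehat{\mathsf M}$ with an empirical base kernel gives a $4\varepsilon$-optimal policy.
2. If, for each $(o,a)$, distinct values of $R(o,\cdot,a)$ differ by at least $4\varepsilon$, then the data determine the reachable stable classes and their transports, up to relabeling at each observation.

**Corollary 5.4 (Horizon law).** Consider the HCDPs with three observations, two actions, $n$ layers, and edge time at most $\kappa$ under uniform play. Let $N^\star$ be the least number of episodes that suffices to find a $1/4$-optimal policy with probability at least $1/2$ on this class. There are absolute constants $c,C>0$ such that, for all $\kappa\ge21$ and $H\ge8n\kappa$,
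$$\tfrac1{12}\,2^{\,cn^2\kappa/H}-5\ \le\ N^\star\ \le\ CH^4e^{128n^2\kappa/H}.$$

For fixed $\kappa$, the number of episodes is therefore polynomial exactly when $H=\Omega(n^2/\log n)$. Adaptive exploration improves the worst-case exponent by at most a constant factor.

These bounds also isolate the role of checkpoints. A learner that can resume from the end of a run can join $\lceil8n^2\kappa/H\rceil$ runs into one long episode. Theorem 5.2 then gives polynomial sample complexity. With a fixed initial state and finite edge time, restoration alone is enough, and supplied prototypes are unnecessary.

## 6 Conclusion

Learning an HCDP without diagnostics costs $\exp(\Theta(n^2\kappa/H))$ episodes in the worst case, up to polynomial factors. Diffusion allows a permutation system to hide its structure for a quadratic time, and the escape inequality shows that it cannot do so for longer.

The upper bound is statistical, and we do not give an efficient algorithm for the least-squares problem. It also assumes a fixed initial state. The constants in the two exponents do not match. Finally, our lock uses random visible transitions, and we leave open whether the same lower bound holds when the learner chooses the entire visible path.

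## Appendix A. Positioning relative to prior work

| Work | Access | Main requirement | Guarantee |
|---|---|---|---|
| Zhang et al. | Checkpoints | Prototypes, margin, coverage | Quotient recovery |
| Cipollone et al.; Deb et al. | Passive episodes | Distinguishability, coverage | Near-optimal control |
| Murjani and Patel | Two given models | Known behavior policy | Decides distinguishability |
| Rivest and Schapire | Chosen inputs | No horizon limit | Efficient automaton inference |
| This paper | Episodes of length $H$ | Finite edge time, fixed start | Bounds of matching exponential order |

The closest general bounds on separation time treat a pair of layers as a walk on an Eulerian digraph with at most $n^2$ vertices. For one observation and a bounded alphabet, the exploration bound of Boczkowski, Peres, and Sousi (2016) gives $O(n^4)$. The standard hitting-time bound by edges times distance (see Aldous and Fill 2002), applied to Moore's linear-length witness, gives $O(n^3)$. We know of no earlier quadratic bound.

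Three established ideas enter the proofs in Section 4. Comparing automata through subspaces is classical; see Tzeng (1992). Bounding a walk through a concave curve of maximal masses is due to Lovász and Simonovits (1990), and Andersen, Chung, and Lang (2006) applied it to discounted occupation measures. Examining subspaces of maximal mass goes back to Furstenberg's study of stationary measures; see Bougerol and Lacroix (1985). We index the concave curve by dimension, so that the dimension formula for subspaces takes the place of a conductance assumption. The null-environment comparison in Theorem 3.4 and the least-squares estimate in Theorem 5.2 are standard.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.2

A policy that knows $s$ can compute the current layer from the history. Suppose the corridor is $c_{g-1}$. The policy plays $1$ at each visit to the position of gate $g$, and $0$ elsewhere. It continues until the corridor is $c_g$, or has level $D$ when $g=D$.

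The first such visit takes expected time at most $L$, and at most $B$ visits are needed. The position has a uniform stationary law, so each return takes expected time $K$. Each gate therefore costs at most $L+(B-1)K+1\le L+BK$ expected steps. After reaching level $D$, the policy plays $0$ forever. ∎

### B.2 Proof of Lemma 3.3

Put $C_0=0$. For $k\ge1$, let $C_k$ be the first time after $C_{k-1}$ at which the position is $K$ (for odd $k$) or $1$ (for even $k$). Let $m$ count the indices $k\ge1$ with $C_k<H$.

*There are few crossings.* By symmetry, the differences $C_k-C_{k-1}$ are i.i.d. copies of a variable $Z$ with mean $L$. We have $Z^2\le2\sum_{0\le t<Z}(Z-t)$, and the expected remaining time is always at most $L$. Hence $\mathbb EZ^2\le2L^2$. For $\lambda\ge0$,
$$\mathbb Ee^{-\lambda Z}\le1-\lambda L+\lambda^2L^2\le e^{-\lambda L+\lambda^2L^2}.$$
Markov's inequality with $\lambda=1/(4L)$ gives $\mathbb P(C_k\le kL/2)\le e^{-k/16}$. Taking $k=16(D+1)$,
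$$\mathbb P\bigl(m\ge16(D+1)\bigr)\le e^{-(D+1)}.\tag{1}$$

*Few crossings open few keys.* Fix the sequence of observations and actions. This fixes the positions and the times $C_k$. We claim that at most $\binom m{D-1}$ keys satisfy $T_s<H$.

For such a key and $1\le g<D$, let $t_g$ be the first time at which the corridor is $c_g$ and the position is that of gate $g+1$. Levels above $g$ can be entered from below only from this layer. Thus
$$0<t_1<\dots<t_{D-1}<H.$$

Each $t_g$ is a crossing time. To see this, let $C_k\le t_g<C_{k+1}$. During this interval the position visits only one end, which must be the position of gate $g+1$. The corridor at time $C_k$ therefore lies on the cycle of gate $g+1$. It cannot have level $g+1$, since that would force $t_g<C_k$. So it is $c_g$, and $t_g=C_k$.

The tuple $(t_1,\dots,t_{D-1})$ determines the key. Suppose that $s\ne s'$ have the same tuple, and let $g$ be the first index at which they differ. Before time $t_g$, both runs stay at levels at most $g$, and neither is moved by a gate with index above $g$. Gates $1,\dots,g$ are the same for both keys. The runs therefore agree through time $t_g$. This gives $(g,s_g)=(g,s'_g)$, a contradiction. The claim follows.

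The observation–action sequence is independent of $s$. On sequences with $m<16(D+1)$, the fraction of keys opened is at most
$$B^{-(D-1)}\binom{16(D+1)}{D-1}\le\left(\frac{32e}{B}\right)^{D-1}\le2^{-(D-1)},$$
where we used $D+1\le2(D-1)$. Adding (1) proves the lemma. ∎

### B.3 Proof of Theorem 3.4

Choose
$$p=\frac7\kappa,\qquad K=1+\left\lceil\frac{4BH}{n\kappa}\right\rceil,\qquad D=\left\lfloor\frac H{8L}\right\rfloor,\qquad c=\frac1{16B^2}.$$

*Parameters.* Since $H\ge n\kappa$, we have $4B+1\le K\le5BH/(n\kappa)$. Therefore
$$BK\le L\le\frac{2B^2H^2}{n^2\kappa},\qquad D+1>\frac H{8L}\ge\frac{cn^2\kappa}H.\tag{2}$$
If $D<3$, the claimed lower bound is negative. Assume $D\ge3$.

The number of layers is
$$K(1+BD)\le\frac{2BKH}{8L}=\frac{7BH}{2\kappa(K-1)}\le n.$$
Pad the model to $n$ layers with unreachable layers fixed by every transport.

Under uniform play, any observation is reached in expected time at most $1/p$, and its mean return time is $3$. Each outgoing edge is taken with probability at least $p/2$. By Wald's identity, the edge time is at most $1/p+6/p=\kappa$.

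*Good policies open the lock.* By Lemma 3.2 and (2), some policy has $\mathbb E\,T_s\le2DL\le H/4$. Its episodic value is at least $3/4$. Its discounted value is $\mathbb E\gamma^{T_s}\ge e^{-1/2}$, by Jensen's inequality.

A policy with $\mathbb P(T_s<H)<1/5$ has episodic value below $1/5$ and discounted value below $1/5+e^{-2}$. In both cases the gap exceeds $1/4$. Every $1/4$-optimal policy thus has $\mathbb P(T_s<H)\ge1/5$.

*The learner rarely finds one.* Draw $s$ uniformly. Also run the learner, with the same randomness, in a null environment with the same base kernel and all rewards zero. The episodes and the output $\pi_0$ of the null run are independent of $s$.

The two runs coincide unless some null episode opens the lock with key $s$. By Lemma 3.3, this has probability at most $3N2^{-D}$. By the same lemma and Markov's inequality, the probability that $\pi_0$ opens the lock with probability at least $1/5$ is at most $15\cdot2^{-D}$. Hence
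$$\tfrac12\le3(N+5)2^{-D}.$$
So $N\ge2^D/6-5$, and (2) completes the proof. ∎

### B.4 Proof of Theorem 4.2

*Occupation measure.* Put $S_k=|\omega_1|+\dots+|\omega_k|$ and
$$G(U)=\mathbb E\sum_{0\le k<J}\gamma^{S_k}\mathbf 1\{v_k\in U\},\qquad U\subseteq X.$$
This is a finite measure with countable support, and $G(\{0\})=0$. The event $\{k<J\}$ depends only on the first $k$ rounds. Taking expectations in $1-\gamma^S=\sum_{k<J}(\gamma^{S_k}-\gamma^{S_{k+1}})$ gives
$$\mathbb E\gamma^S=1-(1-\beta)G(X).\tag{3}$$
Conditioning on the last round gives, for every subspace $V$,
$$G(V)=\mathbf 1\{v_0\in V\}+\sum_\omega q(\omega)\,G(W_\omega\cap g_\omega^{-1}V).\tag{4}$$

*Dimension profile.* For integers $k\ge0$, let $m(k)$ be the supremum of $G(V)$ over subspaces of dimension at most $k$.

This supremum is attained. From a maximizing sequence, extract a subsequence whose indicators converge pointwise on the support of $G$. The limit set has mass $m(k)$ by dominated convergence. Each finite subset of it lies in a member of the sequence, so its span has dimension at most $k$.

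Let $\Phi$ be the least concave majorant of $m$ on the nonnegative integers. The sequences $kG(X)$ and $G(X)$ are both concave majorants. Hence $\Phi(0)=0$, $\Phi\le G(X)$, and $\Phi(k)=G(X)$ for $k\ge\dim X$. Define
$$b_k=2\Phi(k)-\Phi(k-1)-\Phi(k+1),\qquad u_k=1-(1-\beta)\Phi(k).$$
Concavity gives $b_k\ge0$, and (3) gives $u_k\ge0$.

*Main estimate.* We claim that
$$p\,b_k\le u_k\qquad(k\ge1).\tag{5}$$
This is immediate if $b_k=0$. If $b_k>0$, then $k\le\dim X$. Also $\Phi(k)=m(k)$, since otherwise $\Phi(k)$ could be lowered slightly without losing concavity. Choose $V$ of dimension exactly $k$ with $G(V)=\Phi(k)$, enlarging a maximizer if necessary.

For a round $\omega$, let $U=W_\omega\cap g_\omega^{-1}V$. Since $g_\omega$ is invertible, $\dim U\le k$, and so $G(U)\le\Phi(k)$.

If $\omega$ disturbs $V$, then $V\not\subseteq U$. Thus $\dim(U\cap V)=k-j$ for some $j\ge1$, and $\dim(U+V)\le k+j$. Using $U\cup V\subseteq U+V$ and concavity,
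$$G(U)+G(V)\le G(U\cap V)+G(U+V)\le\Phi(k-j)+\Phi(k+j)\le2\Phi(k)-b_k.$$
So $G(U)\le\Phi(k)-b_k$ for every disturbing round. Substituting into (4),
$$\Phi(k)\le1+\beta\Phi(k)-p\,b_k,$$
which is (5).

*Solving the recurrence.* Put $\lambda=(1-\beta)/p=2(\cosh\theta-1)$. By (3) and (5),
$$u_{k-1}-2u_k+u_{k+1}\le\lambda u_k,\qquad u_0=1,\qquad u_d=u_{d+1}=\mathbb E\gamma^S.$$
The sequence
$$y_k=u_d\,\frac{\cosh((d-k+\frac12)\theta)}{\cosh(\theta/2)}$$
satisfies the same recurrence with equality, and $y_d=y_{d+1}=u_d$. The difference $f_k=y_k-u_k$ therefore obeys $f_d=f_{d+1}=0$ and
$$f_{k-1}-f_k\ge(f_k-f_{k+1})+\lambda f_k.$$
Downward induction gives $f_{k-1}\ge f_k\ge0$ for $k=d,\dots,1$. Hence $1=u_0\le y_0=\mathbb E\gamma^S/\Psi_d(\theta)$. ∎

### B.5 Proof of Theorem 4.3

*Linearization.* We give this step for any strongly connected support graph, since B.6 also uses it.

Let $X_0\subset\mathbb R^n$ be the space of vectors with coordinate sum zero. For $e=(o,a,o')$, let $g_e$ be the permutation matrix of $\sigma_e$. Let $W_e\subseteq X_0$ consist of the vectors that sum to zero on each level set of $R(o,\cdot,a)$. Writing $\mathbf 1_i$ for the $i$th basis vector,
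$$\mathbf 1_i-\mathbf 1_j\in W_e\iff R(o,i,a)=R(o,j,a).$$

For a path $\omega=e_1\cdots e_\ell$, put $g_\omega=g_{e_\ell}\cdots g_{e_1}$ and
$$W_\omega=\{v\in X_0:\ g_{e_{t-1}}\cdots g_{e_1}v\in W_{e_t}\text{ for }1\le t\le\ell\}.$$
Let $W_\infty$ be the intersection of $W_\omega$ over all closed walks at $o_0$. Each such walk maps $W_\infty$ into itself, and hence onto itself.

Take as rounds the successive *excursions* from $o_0$, that is, the paths ending at the first return to $o_0$. They define a monitored linear walk on $X=X_0/W_\infty$, with $d=n-1$. Nonzero subspaces of $X$ correspond to subspaces $V\supsetneq W_\infty$, and this correspondence preserves disturbance. Every such $V$ is disturbed by some excursion. Otherwise $V\subseteq W_\omega$ for every closed walk, and so $V\subseteq W_\infty$.

If $i,j$ lie in distinct stable classes, a separating path extends to a closed walk. Thus $v_0=\mathbf 1_i-\mathbf 1_j$ is nonzero in $X$. Its escape time $S$ is the end of the excursion in which separation occurs, so $T\le S$.

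*The bounds.* With one observation, each excursion is a single action. Apply Theorem 4.2 with $\beta=\gamma$ and $p=\gamma/k$. This gives the bound on $\mathbb E\gamma^T$.

As $\gamma\uparrow1$, monotone convergence gives $(1-\mathbb E\gamma^T)/(1-\gamma)\to\mathbb E\,T$. Also
$$1-\Psi_d(\theta)\sim\tfrac12d(d+1)\theta^2\qquad(\theta\to0).\tag{6}$$
Here $\theta^2\sim k(1-\gamma)$, which gives the bound on $\mathbb E\,T$.

*Equality.* In the dihedral process, let $P_x=\{x,x+1\}$. Action $a$ sends $P_x$ to $P_{-x}$, and action $b$ sends it to $P_{-x-1}$. Consider
$$x_1,x_2,x_3,x_4,\ldots=-1,1,-2,2,\ldots.$$
The first $n-1$ terms are the nonzero residues modulo $n$, and $x_n\equiv x_{n-1}$. Among these residues, only $x_1$ has $0\in P_x$.

From $P_{x_j}$ with $2\le j\le n-1$, the actions $a$ and $b$ lead to $P_{x_{j-1}}$ and $P_{x_{j+1}}$ in some order. From $P_{x_1}$, action $b$ separates the pair and action $a$ leads to $P_{x_2}$.

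Let $z_j$ be the value of $\mathbb E\gamma^T$ from $P_{x_j}$. With $z_0=1$ and $z_n=z_{n-1}$,
$$z_j=\gamma\left[z_j+\tfrac1k(z_{j-1}-2z_j+z_{j+1})\right]\qquad(1\le j\le n-1).$$
This is the recurrence of B.4 with equality, so $z_{n-1}=\Psi_{n-1}(\theta)$. Equation (6) then gives $\mathbb E\,T=kn(n-1)/2$ for this pair. ∎

### B.6 Proof of Theorem 4.4

Use the linearization in B.5. Let $\gamma=e^{-s}$ with $s>0$. Give each path the weight $q$ equal to its probability times $\gamma$ raised to its length. This weight is multiplicative under concatenation.

*Excursions through an edge.* Let $p_e$ be the total weight of the excursions that contain $e$. Let $Z_e$ be the time at which the first such excursion ends. Traversing $e$ and then returning to $o_0$ takes expected time at most $2\kappa$. By Jensen's inequality,
$$e^{-2\kappa s}\le\mathbb E\gamma^{Z_e}=\sum_{\ell\ge0}(\beta-p_e)^\ell p_e=\frac{p_e}{1-\beta+p_e}.$$
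Hence
$$p_e\ge\frac{1-\beta}{e^{2\kappa s}-1}.\tag{7}$$

*Excursions that disturb a subspace.* Fix $V\supsetneq W_\infty$. For $o\ne o_0$, consider the paths $\eta$ from $o$ to the first visit of $o_0$. Each determines a subspace $g_\eta^{-1}V$. If one subspace receives more than half of the total weight of these paths, call it $V_o$. Otherwise choose $V_o$ arbitrarily. In either case, each $U\ne V_o$ receives at most half of the weight. Put $V_{o_0}=V$.

Call $e=(o,a,o')$ *bad* if $V_o\not\subseteq W_e$ or $g_eV_o\ne V_{o'}$. A bad edge exists, since otherwise no excursion would disturb $V$.

Group the excursions that contain a bad edge by their prefix through the first bad edge $e=(o,a,o')$. Just before $e$, the prefix has carried $V$ to $V_o$. There are three cases.

- If $V_o\not\subseteq W_e$, every completion disturbs $V$.
- If $g_eV_o\ne V_{o'}$ and $o'=o_0$, the excursion is complete and disturbs $V$.
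- If $U=g_eV_o\ne V_{o'}$ and $o'\ne o_0$, a completion $\eta$ can leave $V$ undisturbed only when $g_\eta^{-1}V=U$. Such completions carry at most half of the weight.

The disturbing excursions therefore have total weight at least $\frac12\min_ep_e$. By (7), Theorem 4.2 applies with $p=(1-\beta)/(2(e^{2\kappa s}-1))$. It gives
$$\mathbb Ee^{-sT}\ge\Psi_{n-1}(\theta),\qquad\cosh\theta=e^{2\kappa s}.\tag{8}$$
As $s\to0$ we have $\theta^2\sim4\kappa s$. So (6) gives $\mathbb E\,T\le2\kappa n(n-1)$.

*Finite horizons.* From (8),
$$\theta=2\kappa s+\ln\left(1+\sqrt{1-e^{-4\kappa s}}\right)\le2\kappa s+2\sqrt{\kappa s}.$$
Put $z=n\sqrt{\kappa/H}$, $y=4z+\sqrt2$, and $s=y^2/H$. Since $H\ge4n\kappa$,
$$n\theta\le\tfrac12y^2+2zy=y^2-\frac y{\sqrt2}\le y^2-1.$$
Consequently,
$$\mathbb P(T\le H)\ge\mathbb Ee^{-sT}-e^{-sH}\ge e^{-n\theta}-e^{-y^2}\ge e^{-y^2}.$$
Finally, $y^2\le32z^2+4$. ∎

### B.7 Proof of Lemma 5.1

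Place the two models side by side to form an HCDP with $2n$ layers. For each $(o,a)$, sort its $2n$ mean rewards. Cut the list at every gap of size at least $\varepsilon/(2n)$, and replace each reward by the smallest value in its block.

Before this replacement, two values in one block differ by less than $\varepsilon$. Since $\|\mathsf M-\mathsf M'\|\ge\varepsilon$, the two initial layers lie in distinct stable classes of the modified process. Theorem 4.4, with $2n$ layers, separates them within $H$ steps with probability at least $p_H$. At the separating step, the original rewards lie in different blocks, so they differ by at least $\varepsilon/(2n)$. ∎

### B.8 Proof of Theorem 5.2

Only transports on $E$ affect the loss or the distance to $\mathsf M$. The number of distinct candidates is therefore at most
$$(n!)^{|E|}(NH+1)^{n|\mathcal O||\mathcal A|}\le(2nNH)^{n|E|}.$$

Fix a candidate $\mathsf F$, and index all $NH$ steps by $t$. Let $d_t$ be its prediction minus the true mean reward. This quantity is determined before $\xi_t$ is drawn. Put $Q_{\mathsf F}=\sum_td_t^2$ and $Z_{\mathsf F}=\sum_td_t\xi_t$.

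The sub-Gaussian assumption gives $\mathbb E\exp(\pm Z_{\mathsf F}/2-Q_{\mathsf F}/8)\le1$. Thus, except with probability $2e^{-\Lambda}$,
$$|Z_{\mathsf F}|\le Q_{\mathsf F}/4+2\Lambda.\tag{9}$$

Suppose $\|\mathsf F-\mathsf M\|\ge\varepsilon$. The visible trajectories of different episodes are independent. By Lemma 5.1 and a Chernoff bound, at least $Np_H/2$ episodes contain a step with $|d_t|\ge\varepsilon/(2n)$, except with probability $e^{-Np_H/8}\le e^{-\Lambda}$. Then
$$Q_{\mathsf F}\ge\frac{Np_H\varepsilon^2}{8n^2}\ge20\Lambda.\tag{10}$$

By a union bound, with probability at least $1-\delta$, (9) holds for every candidate and (10) holds for every candidate at distance at least $\varepsilon$.

The loss of $\mathsf F$ is $\sum_t\xi_t^2+Q_{\mathsf F}-2Z_{\mathsf F}$. Relabeling the true model and rounding its rewards gives a candidate $\mathsf F_0$ with $Q_{\mathsf F_0}\le1$. Comparing $\widehat{\mathsf M}$ with $\mathsf F_0$ and using (9),
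$$\tfrac12Q_{\widehat{\mathsf M}}-4\Lambda\le\tfrac32+4\Lambda.$$
So $Q_{\widehat{\mathsf M}}\le3+16\Lambda\le19\Lambda$. By (10), $\|\widehat{\mathsf M}-\mathsf M\|<\varepsilon$. ∎

### B.9 Proof of Corollary 5.3

By Markov's inequality, a given edge occurs in an episode with probability at least $1-\kappa/H\ge7/8$. Except with probability $\delta/2$, every edge therefore occurs in at least $N/2$ episodes. In particular, the data reveal $E$.

Estimate $P_O(\cdot\mid o,a)$ from the first occurrence of $(o,a)$ in each episode that contains it. These successors are i.i.d. With $m$ samples, Hoeffding's inequality bounds the probability of total-variation error above $\varepsilon/H$ by $2^{|\mathcal O|}e^{-2m\varepsilon^2/H^2}$. All estimates thus have error at most $\varepsilon/H$, except with a further probability $\delta/2$. Work on these events and the event of Theorem 5.2.

*Control.* For any policy, replacing the true rewards by those of $\widehat{\mathsf M}$ changes its value by at most $\varepsilon$. Replacing the base kernel changes the law of the first $t$ transitions by at most $t\varepsilon/H$ in total variation. Both objectives have $\sum_ttw_t\le H$, so this changes the value by at most another $\varepsilon$. An optimal policy for the estimated model is therefore $4\varepsilon$-optimal.

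*Quotient recovery.* Call two reachable layers of $\widehat{\mathsf M}$ at $o$ equivalent if their estimated rewards differ by less than $2\varepsilon$ after every common continuation and action. Suppose they are reached by paths $\omega$ and $\omega'$.

Every estimate has error below $\varepsilon$, and distinct true rewards differ by at least $4\varepsilon$. The layers are therefore equivalent exactly when $\sigma_\omega(i_0)$ and $\sigma_{\omega'}(i_0)$ lie in the same stable class. Hence
$$[\widehat\sigma_\omega(1)]\longmapsto[\sigma_\omega(i_0)]$$
is a well-defined bijection between the reachable classes at each observation. Appending an edge to $\omega$ shows that it commutes with the transports. ∎

### B.10 Proof of Corollary 5.4

The lower bound is Theorem 3.4. For the upper bound, play uniformly and apply Corollary 5.3 with $\varepsilon=1/16$ and $\delta=1/4$. Here $|E|\le18$ and $\ln(1/p_H)\le4+16n$. Both sample conditions are met by some
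$$N=O\!\left(\frac{n^3(n+\ln H)}{p_H}+H^2\right).$$
Since $n\le H$, this is at most $CH^4e^{128n^2\kappa/H}$. ∎
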